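\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\series}{\R^\ell\langle\langle X\rangle\rangle}
\newcommand{\seriesLC}{\R^\ell_{LC}\langle\langle X\rangle\rangle}
\newcommand{\seriesB}{\R^\ell_{\B}\langle\langle X\rangle\rangle}
\newcommand{\nold}[1]{\norm{#1}_{\mathrm{old}}}
\newcommand{\ntop}[1]{\norm{#1}_{\mathrm{top}}}
\newcommand{\nnew}[1]{\norm{#1}_{\mathrm{new}}}
\DeclareMathOperator{\ad}{ad}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Uniform Realization of Chen-Fliess Series and Degeneration of Analytic Control Systems}
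\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of generating series can converge while the state space models behind it degenerate. This paper determines when the degeneration can be removed by choosing other analytic control affine models. The criterion is a growth condition on products of Lie brackets, weighted by tree factorials. A Chen-Fliess series has a local analytic realization on some Banach space if and only if it satisfies this condition. No rank hypothesis is involved, and local convergence is not sufficient. If such a series has Lie rank at most $n$, then it has a realization with $n+n^2$ states whose analytic bounds depend only on $n$ and on the two constants in the growth condition. For some families, $2n$ states are necessary. As a consequence, convergence of realizations is described by a Silva topology on generating series which is strictly finer than the usual one.
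\end{abstract}

\tableofcontents

\section{Introduction}

Identification and learning algorithms for nonlinear systems work with two kinds of models. A state space model has vector fields which carry the weights to be tuned. A Chen-Fliess series has coefficients which describe the input-output map directly. If the vector fields and output maps converge as analytic functions, then the coefficients converge as well. The converse can fail: estimates of the input-output map may settle down while the weights grow without bound. Sometimes this only reflects a poor choice of states. The question is when the input-output maps themselves force it.

For linear systems, the degeneration of families of realizations was studied by Hazewinkel \cite{Haz}. In the nonlinear setting, Dahmen, Gray and Schmeding \cite{DGS} viewed the locally convergent series as a Silva space and proved that a Fliess operator is jointly continuous in its series and its input. Interconnections were treated in \cite{GPS}. Neither paper addresses the convergence of realizations. The existence of a single finite dimensional realization is settled by the theorem of Fliess \cite{Fli83}, see also \cite{Reu,Jak} and the recent treatment by Beauchard, Le Borgne and Marbach \cite{BLM}. That theorem gives no bounds which are uniform in the series. Uniform coordinates for systems of vector fields were constructed by Nagel, Stein and Wainger \cite{NSW} and, in the analytic case, by Street \cite{Str}. Their hypotheses include bounds on the structure functions of a spanning family of vector fields, which are not available here. Series of infinite Lie rank have formal realizations \cite{KS,GE}, but these carry no analytic bounds.

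The goal of this paper is to characterize the sets of series that have local control affine realizations with common analytic bounds. The criterion is
\begin{equation}\label{eq:bracket}
\abs{(c,T_1\cdots T_k)}\le K M^{\abs{T_1}+\cdots+\abs{T_k}}\,k!\;T_1!\cdots T_k!
\end{equation}
for all iterated Lie brackets $T_1,\ldots,T_k$, where $T!$ is the tree factorial of $T$. When the $T_j$ are letters, this is the usual condition for local convergence. Three things are proved.
\begin{enumerate}
\item A series has an analytic realization on a Banach space if and only if it satisfies \eqref{eq:bracket}. The bounds of the realization and the constants $K,M$ control each other up to absolute factors (Theorem~\ref{th:banach}).
\item If a series satisfies \eqref{eq:bracket} and has Lie rank at most $n$, then $n+n^2$ states suffice, with bounds depending only on $K$, $M$ and $n$ (Theorem~\ref{th:finite}). No nondegeneracy is assumed. The statement is false with fewer than $2n$ states when there are $n$ inputs (Example~\ref{ex:2n}).
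\item Local convergence cannot replace \eqref{eq:bracket}. If the coefficients of a rational series are multiplied by the factorial of the word length, the result is always locally convergent. It is realizable exactly when the minimal representation of the rational series generates a solvable Lie algebra (Theorem~\ref{th:solvable}).
\end{enumerate}
The first two results identify the topology in which convergence of series is equivalent to convergence of suitable realizations, along subsequences if the dimension is to stay bounded (Theorem~\ref{th:continuity}).

Several ingredients have earlier sources. The necessity of \eqref{eq:bracket} is a Cauchy estimate, and a closely related bound for Hall brackets is due to Le Borgne and Marbach \cite[Proposition~3.5]{LM}. The sufficiency proof uses Sussmann's product expansion \cite{Sus} with the factors grouped by degree. Convergence of that expansion for given analytic vector fields is the subject of \cite{LM}, whereas here it is used to construct the vector fields. The finite dimensional theorem uses the first two steps of the filtration of Guillemin and Sternberg \cite{GS}. Geometrically this means passing to the frame bundle, a device that Fukaya \cite{Fuk} applied to collapsing Riemannian manifolds. The use of iterated commutators to detect solvability goes back to Zassenhaus, and appears for analytic diffeomorphisms in the work of Ghys \cite{Ghy}.

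Section~\ref{sec:prelim} fixes the notation for series and realizations. Section~\ref{sec:top} introduces the spaces attached to \eqref{eq:bracket}. The main theorems and their applications are in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{Chen-Fliess Series and Their Realizations}\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$ be an alphabet and $X^*$ the set of its words. The length of a word $\eta$ is $\abs\eta$. A series $c\in\series$ assigns a coefficient $(c,\eta)\in\R^\ell$ to each word, and this pairing is extended linearly to complex polynomials. The maximum norm on $\C^k$ is written $\abs{\,\cdot\,}$. The \emph{Chen-Fliess series} generated by $c$ is \cite{Fli81}
\[
F_c[u](t)=\sum_{\eta\in X^*}(c,\eta)E_\eta[u](t),\qquad
E_\emptyset=1,\quad E_{x_i\eta}[u](t)=\int_0^t u_i(\tau)E_\eta[u](\tau)\,d\tau,
\]
where $u_0=1$. The series $c$ is \emph{locally convergent} if
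\[
\norm{c}_{\ell_{\infty,M}}:=\sup_{\eta\in X^*}\frac{\abs{(c,\eta)}}{M^{\abs\eta}\abs\eta!}<\infty
\]
for some $M>0$. These series form the Silva space $\seriesLC$. A sequence converges in this space when it converges in one of the norms $\norm\cdot_{\ell_{\infty,M}}$. The operators then converge uniformly for small inputs on a short time interval \cite{DGS}.

A \emph{state space} will be a complex Banach space $Z$ with an isometric conjugation. Vectors fixed by the conjugation, and maps commuting with it, are called \emph{real}. A \emph{system of size $(K,M)$} on $Z$ is a model
\[
\dot z=g_0(z)+\sum_{i=1}^m u_i\,g_i(z),\qquad z(0)=0,\qquad y=h(z),
\]
where $g_i$ and $h$ are real holomorphic maps from the open unit ball of $Z$ to $Z$ and $\C^\ell$, respectively, with
\[
\norm{g_i(z)}\le M,\qquad \abs{h(z)}\le K .
\]
The number $M$ is called the \emph{gain}. Every real analytic control affine system takes this form near its initial state after a translation and a dilation. In particular, vector fields bounded by $A$ on a complex ball of radius $\varepsilon$ give the gain $A/\varepsilon$. The system is a \emph{realization} of $c$ if
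\begin{equation}\label{eq:real}
(c,x_{i_k}\cdots x_{i_1})=L_{g_{i_1}}\cdots L_{g_{i_k}}h(0)
\end{equation}
for all words, where $L_gh=Dh\,g$. A set of series is \emph{uniformly realizable} if its members have realizations of one common size. Their state spaces may differ. Note that dividing every $g_i$ by $M$ replaces $(c,\eta)$ with $M^{-\abs\eta}(c,\eta)$. This scaling will be used to reduce proofs to $M=1$.

The \emph{Lie rank} of $c$ is the rank of the linear map $P\mapsto((c,\eta P))_{\eta\in X^*}$ on Lie polynomials. It is at most the dimension of any realization. Fliess' theorem states that $c$ has a finite dimensional realization if and only if it is locally convergent and has finite Lie rank, and that the Lie rank is the least possible dimension \cite{Fli83}. The existence part of this theorem is not used below.

\section{The Bracket Topology}\label{sec:top}

It is natural to expect that a convergent sequence in $\seriesLC$ with bounded Lie rank is uniformly realizable. This already fails for bilinear systems in the plane.

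\begin{example}\label{ex:planar}
Let $m=1$ and let $c_j$ be the generating series of
\[
\dot z=j(A_0+uA_1)z,\quad z(0)=\begin{pmatrix}1\\0\end{pmatrix},\quad y=e^{-j^2}z_1,\qquad
A_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Then $\norm{c_j}_{\ell_{\infty,M}}\le e^{-j^2+j/M}\to0$ for every $M>0$. Nevertheless, Theorem~\ref{th:solvable} will provide a $\kappa>0$ such that every realization of $c_j$ has gain at least $\kappa j$. This holds on every state space, including those of infinite dimension.
\end{example}

The problem is therefore to find the topology on generating series which corresponds to the convergence of realizations. The necessary spaces are described next.

\subsection{Tree factorials and bracket norms}

A \emph{bracket} is either a letter or a formal expression $[S,T]$ in which $S$ and $T$ are brackets. It is thus a binary tree with leaves labeled by $X$, and $\abs T$ denotes the number of leaves. The same symbol is used for the Lie polynomial obtained from $[S,T]=ST-TS$. The \emph{tree factorial} is defined by
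\[
x_i!=1,\qquad [S,T]!=(\abs S+\abs T)\,S!\,T!.
\]
It depends strongly on the shape of the tree. A nested bracket $[x_{i_1},[x_{i_2},\ldots]]$ has $T!=\abs T!$, while a perfectly balanced one has $T!\le4^{\abs T}$.

For $M>0$, let $\norm c_{\B,M}\in[0,\infty]$ be the least $K$ such that \eqref{eq:bracket} holds for all $k\ge0$ and all brackets $T_1,\ldots,T_k$. Let $\B_M$ be the space of series for which it is finite. Choosing letters for the $T_j$ gives
\[
\norm c_{\ell_{\infty,M}}\le\norm c_{\B,M}.
\]
Each inequality in \eqref{eq:bracket} involves finitely many coefficients. Hence the closed unit ball of $\B_M$ is compact for coefficientwise convergence, and $\B_M$ is a Banach space.

\subsection{The direct limit}

There are only finitely many products of brackets of each total length. A bounded sequence in $\B_M$ that converges coefficientwise therefore converges in $\B_{M'}$ for every $M'>M$. In particular, the inclusions $\B_M\to\B_{M'}$ are compact, and the direct limit
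\[
\seriesB:=\bigcup_{M>0}\B_M
\]
is a Silva space. Its topology will be called the \emph{bracket topology}. A convergent sequence in a Silva space converges in one of the defining Banach spaces \cite[Theorem~1]{Yos}. Consequently, $c_j\to c$ in the bracket topology if and only if
\begin{equation}\label{eq:conv}
c_j\to c\ \text{ coefficientwise}\qquad\text{and}\qquad \sup_j\norm{c_j}_{\B,M}<\infty\ \text{ for some }M.
\end{equation}

\subsection{A scale of spaces of Lie series}

Let $\Lie_d$ be the space of complex homogeneous Lie polynomials of degree $d$, with the norm
\[
\norm P=\min\Big\{\sum_{\abs T=d}\abs{a_T}\,T!\ :\ P=\sum_{\abs T=d}a_TT\Big\}.
\]
Conjugation is isometric, and the definition of $T!$ gives
\begin{equation}\label{eq:witt}
\norm{[P,Q]}\le(d+d')\norm P\norm Q,\qquad P\in\Lie_d,\ Q\in\Lie_{d'}.
\end{equation}
For $s\ge0$, let $\g_s$ be the Banach space of Lie series $P=\sum_{d\ge1}P_d$, $P_d\in\Lie_d$, with
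\[
\norm P_s:=\sum_{d\ge1}e^{sd}\norm{P_d}<\infty .
\]
These spaces shrink as $s$ increases. By \eqref{eq:witt}, taking $k$ successive brackets of homogeneous elements of total degree $N$ costs a factor of at most $N^k$. Since $N^ke^{-\delta N}\le k!\,\delta^{-k}$,
\begin{equation}\label{eq:cauchy}
\norm{\ad_Q^kY}_{s-\delta}\le k!\,\delta^{-k}\norm Q_s^k\norm Y_s,\qquad 0<\delta\le s,
\end{equation}
where $\ad_QY=[Q,Y]$. Finally, if $\norm c_{\B,1}\le K$, then multilinearity gives
\begin{equation}\label{eq:pair}
\abs{(c,P_1\cdots P_k)}\le K\,k!\,\norm{P_1}_0\cdots\norm{P_k}_0,\qquad P_1,\ldots,P_k\in\g_0 .
\end{equation}
The pairing on the left is an absolutely convergent sum over the homogeneous parts of the factors.

\section{Main Realization Theorems}\label{sec:main}

Realizations are first constructed with no restriction on the dimension. The dimension is then bounded in terms of the Lie rank, and the two results are combined into a continuity theorem. The last part of the section compares the bracket condition with local convergence.

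\begin{thm}[realization without a rank condition]\label{th:banach}
A series has a realization on some Banach space if and only if it belongs to $\seriesB$. More precisely:
\begin{enumerate}
\item[(a)] If $c$ has a realization of size $(K,M)$, then $\norm c_{\B,2eM}\le K$.
\item[(b)] Every $c\in\B_M$ has a realization of size $(2\norm c_{\B,M},162M)$. Its state space and vector fields depend only on $X$ and $M$, and its output map is linear in $c$.
\item[(c)] For $c\in\B_M$ and $J\geq 1$, there is a system of the same size on a finite dimensional normed space whose generating series agrees with $c$ on all words of length at most $J$.
\end{enumerate}
\end{thm}

Both constructions in this paper obtain their output map from the following lemma.

\begin{lem}\label{le:output}
Let $\norm c_{\B,1}\le K$ and $G(z)=e^{P_1(z)}e^{P_2(z)}\cdots$, where the $P_j\colon Z\to\g_0$ are real bounded linear maps. Assume that the product is finite or that each $P_j$ has values in $\Lie_j$. Let $g_0,\ldots,g_m$ be real holomorphic vector fields on the ball $\norm z<\varepsilon$. Suppose that on this ball $\sum_j\norm{P_j(z)}_0\le1/2$, $\norm{g_i(z)}\le A$, and, coefficientwise,
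\[
x_iG(z)-DG(z)g_i(z)=G(z)R_i(z),
\]
where $R_i(z)\in\g_0$ satisfies $(c,\eta R_i(z))=0$ for all words $\eta$. Then the $g_i$ and $h(z)=(c,G(z))$ give, after a dilation, a realization of $c$ of size $(2K,A/\varepsilon)$.
\end{lem}

\begin{proof}
Put $h_\eta(z)=(c,\eta G(z))$. Expand the exponentials and split each $P_j(z)$ into homogeneous parts. By \eqref{eq:pair} and the multinomial theorem, the absolute values of all terms sum to at most
\[
K\sum_{k\ge0}\frac{(\abs\eta+k)!}{k!}\,2^{-k}<\infty .
\]
For the empty word this equals $2K$. The partial sums by word length are thus uniformly bounded polynomials that converge pointwise. Hence $h_\eta$ is holomorphic and can be differentiated term by term, which gives
\[
L_{g_i}h_\eta=(c,\eta x_iG)-(c,\eta GR_i).
\]
The last pairing converges absolutely by the same estimate. It vanishes, as one sees by summing over the parts of $R_i$ first. So $L_{g_i}h_\eta=h_{\eta x_i}$. Since $h_\eta(0)=(c,\eta)$, identity \eqref{eq:real} follows.
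\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:banach}]
(a) Set $g_{x_i}=g_i$ and $g_{[S,T]}=Dg_S\,g_T-Dg_T\,g_S$. Then \eqref{eq:real} implies
\begin{equation}\label{eq:realT}
(c,T_1\cdots T_k)=L_{g_{T_k}}\cdots L_{g_{T_1}}h(0).
\end{equation}
For holomorphic $f$ on the unit ball, consider the Nagumo norms $\nu_d(f)=\sup_z(1-\norm z)^d\norm{f(z)}$. Cauchy's estimate on the ball of radius $(1-\norm z)/(d+1)$ about $z$ yields $\nu_{d+1}(Df)\le e(d+1)\nu_d(f)$. Therefore
\[
\nu_{\abs S+\abs T-1}(g_{[S,T]})\le e(\abs S+\abs T)\,\nu_{\abs S-1}(g_S)\,\nu_{\abs T-1}(g_T),
\]
and by induction $\nu_{\abs T-1}(g_T)\le e^{\abs T-1}M^{\abs T}T!$. In particular,
\[
\norm{g_T(z)}\le(2e)^{\abs T-1}M^{\abs T}T!\qquad\text{for }\norm z\le1/2 .
\]
Now estimate \eqref{eq:realT} by applying Cauchy's inequality $k$ times, starting from radius $1/2$ and giving up $1/(2k)$ each time. This contributes the factor $(2k)^k\le(2e)^kk!$ and proves (a).

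(b) By scaling, assume $M=1$. Define
\[
Z=\Big\{z=(z_d)_{d\ge1}: z_d\in\Lie_d,\ \norm z_Z:=\sum_d d^2\norm{z_d}<\infty\Big\},\qquad G(z)=e^{z_1}e^{z_2}\cdots .
\]
The vector field $g_i(z)=(v_d)_{d\geq1}$ will solve $DG(z)g_i(z)=x_iG(z)$. With $\phi(t)=(e^t-1)/t$, the formula for the derivative of the exponential turns this equation into
\begin{equation}\label{eq:suss}
x_i=\sum_{d\ge1}e^{\ad_{z_1}}\cdots e^{\ad_{z_{d-1}}}\phi(\ad_{z_d})v_d .
\end{equation}
Starting from $Y_1=x_i$, let $v_d$ be the part of degree $d$ of $Y_d$, and put
\begin{equation}\label{eq:rec}
Y_{d+1}=e^{-\ad_{z_d}}\big(Y_d-\phi(\ad_{z_d})v_d\big)
=\sum_{j\ge0}\frac{(-1)^j}{j!}\ad_{z_d}^j\Big(Y_d-\frac{v_d}{j+1}\Big).
\end{equation}
Inductively, $Y_d$ has no terms of degree below $d$. The relations $Y_d=\phi(\ad_{z_d})v_d+e^{\ad_{z_d}}Y_{d+1}$ then telescope to \eqref{eq:suss}.

It remains to bound $g_i(z)$ in the norm of $Z$. By \eqref{eq:rec}, $g_i(z)$ is a linear combination of the terms
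\[
\ad_{z_{d_k}}\cdots\ad_{z_{d_1}}x_i,\qquad d_1\le\cdots\le d_k,\quad k\geq 0 .
\]
Such a term has degree $N=1+d_1+\cdots+d_k$ and appears only in $v_N$. Its coefficient has modulus at most $1/\prod_d\mu_d!$, where $\mu_d$ is the number of indices equal to $d$. By \eqref{eq:witt} and the inequality $1+d_1+\cdots+d_j\le(j+1)d_j$, its norm is at most
\[
(k+1)!\prod_{j=1}^k d_j\norm{z_{d_j}} .
\]
Let $k\ge1$ and $d_0=1$. In \eqref{eq:rec}, $\ad_{z_d}$ acts only on terms of degree at least $d$. So the coefficient is zero unless $d_k\le1+d_1+\cdots+d_{k-1}$, and in that case $N\le2k\,d_{k-1}$. Together with $N\le(k+1)d_k$, this gives
\[
N^2\le2k(k+1)\,d_1\cdots d_k .
\]
The weight $N^2$ is thus paid for by one further factor $d_j$ per index. Summing with the multinomial theorem,
\[
\norm{g_i(z)}_Z\le1+\sum_{k\ge1}2k(k+1)\,(k+1)!\,\frac{\norm z_Z^k}{k!}\le81
\qquad\text{for }\norm z_Z<1/2 .
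\]
The same bound holds for the polynomial maps $(v_1,\ldots,v_J,0,\ldots)$, which converge pointwise to $g_i$. Hence $g_i$ is holomorphic, and it is clearly real. Lemma~\ref{le:output} applies with $R_i=0$, $A=81$ and $\varepsilon=1/2$.

(c) Use the vector fields $(v_1,\ldots,v_J)$ on $\Lie_1\oplus\cdots\oplus\Lie_J\subset Z$, together with the restriction of $h$. Give $z_d$ the weight $d$. Then $v_d$ is a polynomial of weight $d-1$, so each $L_{g_i}$ lowers weights by one. For a word of length $k$, the right side of \eqref{eq:real} therefore depends only on the part of $h$ of weight $k$. If $k\le J$, this part and its Lie derivatives involve only $z_1,\ldots,z_J$, and they are the same for both systems.
\end{proof}

The next theorem bounds the dimension while keeping control of the size.

\begin{thm}[uniform realization in finite dimensions]\label{th:finite}
For every $n$ there is a constant $\Gamma_n$, independent of $m$ and $\ell$, with the following property. If $c$ has Lie rank at most $n$ and $\norm c_{\B,M}\le K$, then $c$ has a realization of size $(2K,\Gamma_nM)$ on $\C^{n+n^2}$ with the maximum norm.
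\end{thm}

The realization will use coordinates $e^{z_1Q_1}\cdots e^{z_kQ_k}$, and the work lies in choosing the Lie series $Q_j$. The norms $\norm\cdot_s$ induce norms on the tangent space of a minimal realization, and these can vary arbitrarily fast with $s$. The $Q_j$ are chosen one at a time. Each is a direction whose norm is nearly constant on some interval of values of $s$. That interval may have to be very short. In that case, however, all directions not yet chosen have contracted by more than enough to make up for the loss in \eqref{eq:cauchy}.

Until the end of the proof, fix $c$ with Lie rank at most $n$ and $\norm c_{\B,1}\le K$. By \eqref{eq:cauchy}, $\g=\bigcup_{s>0}\g_s$ is a Lie algebra. Define
\[
\h^0=\g,\qquad \h^1=\{P\in\g:(c,\eta P)=0\text{ for all }\eta\in X^*\},\qquad
\h^2=\{P\in\h^1:[P,\g]\subseteq\h^1\}.
\]
These spaces are invariant under conjugation. Absolute convergence in \eqref{eq:pair} shows that $\h^1$ is a subalgebra. Its codimension is at most $n$, because a finite dimensional space of series is closed under coefficientwise limits. The space $\h^2$ is the kernel of the adjoint action of $\h^1$ on $\g/\h^1$. Hence
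\begin{equation}\label{eq:filt}
[\h^1,\h^j]\subseteq\h^j\quad(j=0,1,2),\qquad [\h^0,\h^2]\subseteq\h^1,\qquad \dim\g/\h^2\le n+n^2 .
\end{equation}
For $s>0$ and $0<\delta\le1$, put
\[
\norm Y_{s,\delta}=\inf\big\{\delta^{-2}\norm{Y^0}_s+\delta^{-1}\norm{Y^1}_s+\norm{Y^2}_s\ :\ Y=Y^0+Y^1+Y^2,\ Y^j\in\h^j\cap\g_s\big\}.
\]
This is a norm on $\g_s$ with $\norm Y_s\le\norm Y_{s,\delta}\le\delta^{-2}\norm Y_s$. It is nondecreasing in $s$ and nonincreasing in $\delta$.

Call a triple $(\Pi,s,\delta)$ \emph{$C$-adapted} if $\delta>0$, $[s-\delta,s]\subseteq[1,2]$, and $\Pi$ is a real linear projection on $\g_{s-\delta}$ such that
\[
\norm{\Pi Y}_s\le C\norm Y_{s-\delta},\qquad \Pi(\h^1\cap\g_{s-\delta})\subseteq\h^1,\qquad\Pi(\h^2\cap\g_{s-\delta})=0 .
\]
Then $\Pi$ has rank at most $n+n^2$, and
\begin{equation}\label{eq:smooth}
\norm{\Pi Y}_{s,\gamma}\le C\norm Y_{s-\delta,\gamma}\qquad\text{for every }\gamma\in(0,1].
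\end{equation}
Call the triple \emph{complete} if $\ker\Pi\cap\g_{s-\delta/2}\subseteq\h^1$. The proof rests on two lemmas.

\begin{lem}\label{le:conj}
Let $[s-\delta,s]\subseteq[1,2]$ and $i\in\{0,1\}$. If $Q\in\h^i$ and $\norm Q_s\le\delta^{2-i}$, then for complex $\abs\zeta\le1/4$,
\[
\norm{e^{-\zeta\ad_Q}Y-Y}_{s-\delta/2,\delta}\le4\abs\zeta\,\norm Y_{s,\delta},
\]
and the exponential series converges in operator norm.
\end{lem}

\begin{proof}
For $Y^j\in\h^j\cap\g_s$, inequality \eqref{eq:cauchy} gives
\[
\norm{\ad_Q^kY^j}_{s-\delta/2}\le k!\,2^k\delta^{(1-i)k}\norm{Y^j}_s .
\]
If $i=1$, then $\ad_Q^k$ preserves $\h^j$ by \eqref{eq:filt}. If $i=0$, it maps $\h^j$ into $\h^{\max(j-k,0)}$, which raises the weight in the norm by a factor of at most $\delta^{-k}$. In both cases $\norm{\ad_Q^kY}_{s-\delta/2,\delta}\le k!\,2^k\norm Y_{s,\delta}$. Finally, $\sum_{k\ge1}(2\abs\zeta)^k\le4\abs\zeta$.
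\end{proof}

\begin{lem}\label{le:enlarge}
Let $(\Pi,s,\delta)$ be $C$-adapted and not complete. Then there exist an interval $[s'-\delta',s']\subseteq[s-\delta,s-\delta/2]$, an index $i\in\{0,1\}$, a real $Q\in\h^i$, and a real linear functional $\chi$ on $\g_{s'-\delta'}$ with
\[
\norm Q_{s'}=(\delta')^{2-i},\qquad \Pi Q=0,\qquad\chi(Q)=1,\qquad\chi\circ\Pi=0,
\]
such that the following hold with a constant $C'$ depending only on $C$.
\begin{enumerate}
\item[(a)] For $\Pi'=\Pi+\chi(\cdot)Q$, the triple $(\Pi',s',\delta')$ is $C'$-adapted.
\item[(b)] $\abs{\chi(Y)}\le C'\norm Y_{s'-\delta',\delta'}$ for all $Y\in\g_{s'-\delta'}$.
\item[(c)] $\norm Y_{s',\delta'}\le C'\norm Y_{s-\delta/2,\delta}$ for all $Y\in\ker\Pi\cap\g_{s-\delta/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N^i$ be the space of real elements of $\ker\Pi\cap\h^i$. The map $1-\Pi$ sends real elements of $\h^i\cap\g_{s-\delta}$ into $N^i$. On each $\g_\sigma$ with $\sigma\in[s-\delta,s]$, its norm is at most $D:=1+C$. Put
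\[
\sigma_j=s-\delta+\frac{\delta}{2j},\qquad j\ge1 .
\]
Say that step $j$ \emph{contracts} if, for $i=0,1$ and every $Y\in N^i\cap\g_{\sigma_j}$, there is a $Y'\in Y+N^{i+1}$ with
\[
\norm{Y'}_{\sigma_{j+1}}\le\tfrac12\norm Y_{\sigma_j}.
\]
Since the triple is not complete, some $Y\in N^0\cap\g_{\sigma_1}$ has $(c,\eta Y)\ne0$ for some word $\eta$. This value does not change when an element of $N^1$ is added to $Y$, and it is bounded by $K(\abs\eta+1)!\norm Y_0$. So not every step contracts. Let $j$ be the first one that does not, and set
\[
s'=\sigma_j,\qquad\delta'=\sigma_j-\sigma_{j+1}=\frac{\delta}{2j(j+1)} .
\]

By the choice of $j$, there are $i\in\{0,1\}$ and $Q\in N^i$ with $\norm Q_{s'}=(\delta')^{2-i}$ whose distance from $N^{i+1}\cap\g_{s'-\delta'}$ in $\g_{s'-\delta'}$ is at least $(\delta')^{2-i}/2$. The real Hahn-Banach theorem, followed by complex linear extension, gives a real functional $\varphi$ on $\g_{s'-\delta'}$ which vanishes on that subspace and satisfies $\varphi(Q)=1$ and $\norm\varphi\le4(\delta')^{i-2}$. Let $\chi=\varphi\circ(1-\Pi)$. Then $\chi(Q)=1$, $\chi\circ\Pi=0$, $\chi$ vanishes on $\h^{i+1}\cap\g_{s'-\delta'}$, and
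\[
\abs{\chi(Y)}\le4D(\delta')^{i-2}\norm Y_{s'-\delta'} .
\]
This implies (b), since only the components $Y^l$ with $l\le i$ contribute to $\chi(Y)$. It also shows that $\Pi'$ is a projection which annihilates $\h^2$ and satisfies $\norm{\Pi'Y}_{s'}\le(C+4D)\norm Y_{s'-\delta'}$. Moreover, $\Pi'$ preserves $\h^1$, because either $\chi$ vanishes on $\h^1$ or $Q\in\h^1$. This proves (a).

For (c), it is enough, up to a factor of two, to consider real $Y\in\ker\Pi$ with $\norm Y_{\sigma_1,\delta}<1$. Take real parts in a decomposition of $Y$ and apply $1-\Pi$. The result is
\[
Y=Y^0+Y^1+Y^2,\qquad Y^l\in N^l,\qquad\norm{Y^l}_{\sigma_1}\le D\delta^{2-l}.
\]
Let $r=\lfloor(j-1)/2\rfloor$, so that steps $1,\ldots,2r$ contract. The first $r$ of them give $U^0\in Y^0+N^1$ with
\[
\norm{U^0}_{\sigma_{r+1}}\le2^{-r}D\delta^2 .
\]
The element $V=Y^1+Y^0-U^0$ lies in $N^1$, and $\norm V_{\sigma_{r+1}}\le3D\delta$. The next $r$ steps give $U^1\in V+N^2$ with
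\[
\norm{U^1}_{\sigma_{2r+1}}\le3\cdot2^{-r}D\delta .
\]
Since $s'\le\sigma_{2r+1}$, the remainder $U^2=Y-U^0-U^1\in N^2$ has $\norm{U^2}_{s'}\le5D$. Using $\delta/\delta'=2j(j+1)$,
\[
\norm Y_{s',\delta'}\le2^{-r}D\big(4j^2(j+1)^2+6j(j+1)\big)+5D .
\]
The exponential factor dominates the polynomial one, so the right side is at most an absolute constant times $D$, whatever the value of $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
By scaling, assume $M=1$. Given Lie series $Q_1,\ldots,Q_k$, define for $z,v\in\C^k$ and $u\in\C^{m+1}$
\[
G_k(z)=e^{z_1Q_1}\cdots e^{z_kQ_k},\qquad
W_k(z,u,v)=G_k(z)^{-1}\Big(\sum_{i=0}^mu_ix_iG_k(z)-DG_k(z)v\Big).
\]
The series $W_k$ is linear in $(u,v)$ and satisfies
\[
W_0=\sum_iu_ix_i,\qquad W_{k+1}=e^{-z_{k+1}\ad_{Q_{k+1}}}W_k-v_{k+1}Q_{k+1}.
\]
Write $\abs u_1=\sum_i\abs{u_i}$. The following will be constructed for $k=0,1,\ldots$ until a complete triple is reached: a $C_k$-adapted triple $(\Pi_k,s_k,\delta_k)$ of rank $k$, and real $Q_1,\ldots,Q_k$ with $\norm{Q_j}_0\le1$, such that for $\abs z<\varepsilon_k$ the map $W_k$ is holomorphic with values in $\g_{s_k-\delta_k/2}$ and
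\begin{equation}\label{eq:apriori}
\abs v+\norm{W_k}_{s_k-\delta_k/2,\delta_k}\le A_k\big(\abs u_1+\norm{\Pi_kW_k}_{s_k-\delta_k/2,\delta_k}\big)
\qquad\text{for all }u,v.
\end{equation}
The positive constants $C_k$, $A_k$ and $\varepsilon_k$ will depend on $k$ alone.

For $k=0$, take the triple $(0,2,1)$, with $C_0=\varepsilon_0=1$ and $A_0=e^{3/2}$. Suppose stage $k$ has been built and its triple $(\Pi,s,\delta)$ is not complete. Lemma~\ref{le:enlarge} supplies $Q_{k+1}=Q$, the functional $\chi$, and the next triple $(\Pi',s',\delta')$, which has rank $k+1$. Abbreviate
\[
W=W_k,\qquad \zeta=z_{k+1},\qquad\tau=v_{k+1},\qquad W'=W_{k+1}=e^{-\zeta\ad_Q}W-\tau Q,
\]
keep $v$ for $(v_1,\ldots,v_k)$, and set
\[
\nold\cdot=\norm\cdot_{s-\delta/2,\delta},\qquad\ntop\cdot=\norm\cdot_{s',\delta'},\qquad\nnew\cdot=\norm\cdot_{s'-\delta'/2,\delta'} .
\]
The symbol $\lesssim$ denotes inequality up to a factor depending only on $k$. Lemma~\ref{le:conj} shows that $W'$ is holomorphic for $\abs\zeta<1/4$. Since $\delta'\le\delta$, inequality \eqref{eq:smooth} with $\gamma=\delta'$ gives
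\begin{equation}\label{eq:three}
\nold{\Pi Y}+\ntop{\Pi Y}+\nnew{\Pi Y}\lesssim\nnew Y .
\end{equation}
Apply Lemma~\ref{le:enlarge}(c) to $W-\Pi W$, then \eqref{eq:apriori}, and then \eqref{eq:three} with $Y=\Pi W$. This yields
\begin{equation}\label{eq:step1}
\abs v+\ntop W\lesssim\abs v+\nold W+\nold{\Pi W}+\ntop{\Pi W}\lesssim\abs u_1+\nnew{\Pi W}.
\end{equation}
Because $\Pi Q=0$, Lemma~\ref{le:conj} and \eqref{eq:three} give
\[
\nnew{\Pi W'-\Pi W}=\nnew{\Pi(e^{-\zeta\ad_Q}W-W)}\lesssim\abs\zeta\,\ntop W .
\]
Choose $\varepsilon_{k+1}\le\min(\varepsilon_k,1/4)$, depending only on $k$, so small that for $\abs\zeta<\varepsilon_{k+1}$ this error can be absorbed into the left side of \eqref{eq:step1}. Since $\Pi=\Pi\Pi'$, it follows that
\begin{equation}\label{eq:step2}
\abs v+\ntop W\lesssim\abs u_1+\nnew{\Pi W'}\lesssim\abs u_1+\nnew{\Pi'W'} .
\end{equation}
Next, $\chi(Q)=1$ and $\chi\circ\Pi'=\chi$ imply $\tau=\chi(e^{-\zeta\ad_Q}W)-\chi(\Pi'W')$. By Lemmas~\ref{le:conj} and \ref{le:enlarge}(b), and because $\nnew Q\le1$,
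\[
\abs\tau\lesssim\ntop W+\nnew{\Pi'W'},\qquad \nnew{W'}\le2\ntop W+\abs\tau .
\]
Together with \eqref{eq:step2}, these inequalities prove \eqref{eq:apriori} at stage $k+1$.

The rank of an adapted projection is at most $n+n^2$, so a complete triple is reached at some stage $k\le n+n^2$. Fix this $k$ and let $\abs z<\varepsilon:=\min(\varepsilon_k,1/(2k+2))$. By \eqref{eq:apriori}, the linear map $v\mapsto\Pi_kW_k(z,0,v)$ from $\C^k$ to the range of $\Pi_k$ is injective. It is therefore bijective. For the $i$th unit vector $e_i\in\C^{m+1}$, let $g_i(z)$ be the unique solution of
\[
\Pi_kW_k(z,e_i,g_i(z))=0 .
\]
Then $g_i$ is holomorphic by Cramer's rule, real by uniqueness, and bounded by $A_k$ by \eqref{eq:apriori}. Completeness gives $R_i(z):=W_k(z,e_i,g_i(z))\in\h^1$. Lemma~\ref{le:output} now provides a realization on $\C^k$ of size $(2K,A_k/\varepsilon)$. Add constant states to reach dimension $n+n^2$, and let $\Gamma_n$ be the largest value of $A_k/\varepsilon$ for $k\le n+n^2$.
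\end{proof}

The two realization theorems answer the question raised in Section~\ref{sec:top}.

\begin{thm}[continuity of realizations]\label{th:continuity}
For $c_j,c\in\series$, the following are equivalent.
\begin{enumerate}
\item[(i)] The series belong to $\seriesB$, and $c_j\to c$ in the bracket topology.
\item[(ii)] The set $\{c_j\}$ is uniformly realizable, and $c_j\to c$ coefficientwise.
\item[(iii)] The $c_j$ and $c$ have realizations on one Banach space, with the same vector fields, whose output maps satisfy $h_j\to h$ uniformly.
\end{enumerate}
If each $c_j$ has a realization of dimension at most $n$, then these are also equivalent to:
\begin{enumerate}
\item[(iv)] Every subsequence has a further subsequence along which the $c_j$ have realizations on $\C^{n+n^2}$ whose vector fields and output maps converge uniformly to those of a realization of $c$.
\end{enumerate}
\end{thm}

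\begin{proof}
If (i) holds, then $c_j\to c$ in some $\B_M$. Theorem~\ref{th:banach}(b) gives (iii), with $\sup\abs{h_j-h}\le2\norm{c_j-c}_{\B,M}$. Cauchy's estimates and \eqref{eq:real} show that (iii) implies (ii). Theorem~\ref{th:banach}(a) and \eqref{eq:conv} show that (ii) implies (i).

Under the additional hypothesis, each $c_j$ lies in $\seriesB$ and has Lie rank at most $n$. If (i) holds, Theorem~\ref{th:finite} gives realizations of a common size on $\C^{n+n^2}$. By Montel's theorem, every subsequence of them has a further subsequence converging uniformly on the ball of radius $1/2$. The limit realizes $c$ by \eqref{eq:real}, and a dilation gives (iv). Conversely, (iv) implies that every subsequence has a further subsequence satisfying (ii), and hence (i). So the whole sequence converges to $c$.
\end{proof}

\begin{example}
Deep neural networks can be modeled by control affine systems in which the inputs are the trainable parameters \cite{CLT}. Consider all such models of a fixed size $(K,M)$, with any finite number of states and any norm on the state space. By Theorem~\ref{th:banach}(a) and (c), the coefficientwise closure of their generating series lies between the sets
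\[
\{c:\norm c_{\B,M/162}\le K/2\}\qquad\text{and}\qquad\{c:\norm c_{\B,2eM}\le K\}.
\]
So $\seriesB$ is exactly the class that can be reached by increasing the dimension at bounded size. If one of these models has a series of Lie rank $n$, then it can be replaced by a model with $n+n^2$ states and size $(2K,2e\Gamma_nM)$, however many states it had originally.
\end{example}

It remains to compare the bracket condition with local convergence. Recall that a \emph{rational} series has the form $(r,\eta)=\lambda A(\eta)\gamma$, where $A$ is the algebra homomorphism sending $x_i$ to a real $p\times p$ matrix $A_i$. The representation is \emph{minimal} if the vectors $A(\eta)\gamma$ span $\R^p$ and the matrices $\lambda A(\eta)$ have no common nonzero null vector. For a real sequence $a=(a_k)_{k\ge0}$, define
\[
r_a=\sum_{\eta\in X^*}a_{\abs\eta}(r,\eta)\,\eta .
\]

\begin{thm}[solvability criterion]\label{th:solvable}
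Let $r$ be a rational series with a minimal representation of dimension $p\geq1$, and let $\mathfrak a$ be the Lie algebra generated by $A_0,\ldots,A_m$.
\begin{enumerate}
\item[(a)] If $\mathfrak a$ is solvable, then $\norm{r_a}_{\B,2pM}\le\norm{r_a}_{\ell_{\infty,M}}$ for all $a$ and $M$.
\item[(b)] If $\mathfrak a$ is not solvable, there is a $\kappa>0$, depending only on $r$, such that the gain of any realization of any $r_a$ is at least $\kappa\liminf_k\abs{a_k}^{1/k}$.
\end{enumerate}
In particular, the locally convergent series $\sum_\eta\abs\eta!\,(r,\eta)\eta$ has a realization on a Banach space if and only if $\mathfrak a$ is solvable.
\end{thm}

Part (a) comes from a combinatorial lemma. Let $I$ be the two-sided ideal of polynomials generated by the commutators $[x_i,x_j]$.

\begin{lem}\label{le:chains}
If $c$ vanishes on $I^p$, where $p\ge1$, then $\norm c_{\B,2pM}\le\norm c_{\ell_{\infty,M}}$.
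\end{lem}

\begin{proof}
View $T_1,\ldots,T_k$ as a forest with $N$ leaves and $N-k$ inner vertices. Let $q$ be the number of inner vertices whose two children are leaves. Then $T_1\cdots T_k\in I^q$, so only $q<p$ needs to be considered. Link every other inner vertex to one of its inner children. This partitions the inner vertices into $q$ chains, with $l_1,\ldots,l_q$ vertices.

The number $T_1!\cdots T_k!$ is the product, over inner vertices, of the number of leaves descending from the vertex. These numbers are distinct along each chain. Since $k+l_1+\cdots+l_q=N$,
\[
k!\,T_1!\cdots T_k!\ge k!\,l_1!\cdots l_q!\ge\frac{N!}{(q+1)^N}\ge\frac{N!}{p^N}.
\]
The product $T_1\cdots T_k$ is a signed sum of at most $2^N$ words of length $N$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:solvable}]
(a) By Lie's theorem, the $A_i$ are upper triangular in some basis of $\C^p$. Then $A(I)$ consists of strictly upper triangular matrices, so $A(I^p)=0$. As $I^p$ is spanned by homogeneous polynomials, $r_a$ vanishes on it. Apply Lemma~\ref{le:chains}.

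(b) The derived series of $\mathfrak a$ stabilizes at a nonzero subalgebra $\mathfrak p=[\mathfrak p,\mathfrak p]$. Every term of the derived series is spanned by values of brackets. So there is a finite set $\mathcal T_0$ of brackets such that $A(\mathcal T_0)$ spans $\mathfrak p$. Put
\[
\mathcal T_{j+1}=\{[S,T]:S,T\in\mathcal T_j\},
\]
and let $D_j$ be the absolutely convex hull of $A(\mathcal T_j)$. Since $D_1$ spans $\mathfrak p$, it contains $\beta D_0$ for some $\beta\in(0,1]$. Bilinearity gives $D_{j+1}\supseteq\beta^{2^j}D_j$ by induction, and hence $D_j\supseteq\beta^{2^j}D_0$. By minimality, there are words $\eta,\xi$ such that $B\mapsto\lambda A(\eta)BA(\xi)\gamma$ does not vanish on $D_0$. Consequently, there are $b>0$ and brackets $S_j\in\mathcal T_j$ with
\[
\abs{(r,\eta S_j\xi)}\ge b\,\beta^{2^j}\qquad\text{for all }j .
\]
Let $d$ be the largest length in $\mathcal T_0$ and $f_j$ the largest tree factorial in $\mathcal T_j$. Then $f_{j+1}\le d\,2^{j+1}f_j^2$. So $2^{-j}\log f_j$ is bounded, and $f_j\le F^{2^j}$ for some $F\ge1$.

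Suppose $r_a$ has a realization of size $(K,M)$, and put $k_j=\abs{\eta\xi}+\abs{S_j}\ge2^j$. Theorem~\ref{th:banach}(a) gives
\[
\abs{a_{k_j}}\,b\,\beta^{2^j}\le K(2eM)^{k_j}(\abs{\eta\xi}+1)!\,F^{2^j}.
\]
Taking $k_j$th roots yields $\liminf_k\abs{a_k}^{1/k}\le2eMF/\beta$. This proves (b) with $\kappa=\beta/(2eF)$. The last assertion follows from (a), (b) and Theorem~\ref{th:banach}(b).
\end{proof}

The matrices in Example~\ref{ex:planar} generate $\mathfrak{sl}_2(\R)$, and the representation with $\gamma=\lambda^\top=(1,0)^\top$ is minimal. Taking $a_k=e^{-j^2}j^k$ proves the claim made there. That sequence converges in $\seriesLC$ but, by Theorem~\ref{th:continuity}, not in the bracket topology. So for $m\geq1$ the bracket topology is strictly finer than the one induced by $\seriesLC$, even on series of Lie rank at most two.

\begin{example}
With the same matrices, consider the controlled symmetric hyperbolic system
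\[
\partial_tw=(A_0+u(t)A_1)\,\partial_\theta w,\qquad w(0,\theta)=f(\theta)\gamma,\qquad y(t)=w_1(t,0).
\]
Picard iteration shows that its generating series is $r_a$ with $a_k=f^{(k)}(0)$. For $f(\theta)=1/(1-\theta)$, this series has $\norm{r_a}_{\ell_{\infty,1}}\le1$, yet it has no realization on any Banach space. There is also no realization when $f$ is the entire function with $a_k=(k!)^\alpha$, $0<\alpha<1$, although $\norm{r_a}_{\ell_{\infty,M}}$ is then finite for every $M>0$. By Theorem~\ref{th:continuity}, if systems of sizes $(K_j,M_j)$ approximate one of these series coefficientwise, then $\max(K_j,M_j)\to\infty$.
\end{example}

\begin{example}
Suppose every word in the support of $c$ has fewer than $p$ letters other than $x_0$. This describes Volterra series of order less than $p$, and includes linear systems when $p=2$. Such a series vanishes on $I^p$. By Lemma~\ref{le:chains}, for fixed $p$, a sequence of these series that converges in $\seriesLC$ also converges in the bracket topology. Its degeneration can therefore always be removed.
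\end{example}

The last example shows that removing a degeneration can require additional states.

\begin{example}\label{ex:2n}
Let $m=n$ and $\omega>0$, and consider
\[
\dot z_j=\omega u_jz_j+e^{-\omega},\quad z_j(0)=0\quad(1\le j\le n),\qquad y=z_1+\cdots+z_n .
\]
The generating series
\[
c_\omega=e^{-\omega}\sum_{j=1}^n\sum_{k\ge0}\omega^kx_j^kx_0
\]
has Lie rank at most $n$ and $\norm{c_\omega}_{\ell_{\infty,1}}\le n$. Adding a constant state gives a representation by upper triangular matrices of dimension $n+1$. Hence $c_\omega$ vanishes on $I^{n+1}$, and $\norm{c_\omega}_{\B,2n+2}\le n$ for all $\omega$ by Lemma~\ref{le:chains}.

Nevertheless, every realization of $c_\omega$ with gain $M<\omega/n$ has dimension at least $2n$. To see this, extend $T\mapsto g_T$ linearly and suppose that $g_P(0)=0$ for a real Lie polynomial
\[
P=\sum_{j=1}^na_jx_j+\sum_{j=1}^nb_j[x_j,x_0].
\]
By \eqref{eq:realT}, $0=(c_\omega,x_jP)=e^{-\omega}\omega^2b_j$, so all $b_j$ vanish. Then, for $k\ge1$,
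\[
e^{-\omega}\omega^k\sum_ja_j^k=(c_\omega,P^kx_0)=Dh(0)\,Dg_P(0)^k\,g_0(0).
\]
Cauchy's estimate gives $\norm{Dg_P(0)}\le nM\max_j\abs{a_j}$. Letting $k\to\infty$ through even values forces all $a_j$ to vanish. Thus the $2n$ vectors $g_j(0)$ and $g_{[x_j,x_0]}(0)$ are linearly independent. It follows that $n+n^2$ in Theorem~\ref{th:finite} cannot be replaced by any number below $2n$. For $n=1$ the dimension in that theorem is optimal.
\end{example}

\section{Conclusions}\label{sec:concl}

A set of generating series has local analytic control affine realizations with common bounds exactly when it satisfies the growth condition \eqref{eq:bracket} with common constants. Banach state spaces are allowed in general, and $n+n^2$ states are enough when the Lie rank is at most $n$. The associated Silva topology describes the convergence of realizations. It has the same convergent sequences as the usual Silva topology on Volterra series of bounded order, but not on planar bilinear systems. For $n\ge2$, the least dimension that always suffices was not determined. It lies between $2n$ and $n+n^2$.

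\end{document}
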